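\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\knnper}{\texttt{kNN-Per}}

\title{Generalization of Local Memorization through Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client in a federated system can personalize a shared model by mixing it with a nearest neighbour rule built on its own data. Marfoq, Neglia, Kameni and Vidal proved a generalization bound for this method, \knnper{}, by adapting textbook proofs of uniform convergence and of the nearest neighbour rate, and substituting one bound into the other. We give a short proof that takes no result of learning theory for granted. It uses two symmetries of the data: training points can be exchanged with stored points, and stored points with the test point. It needs no tail bound, no covering and no optimization of a parameter. The resulting inequality implies the original one with no larger constants, has no cross terms, and improves the local rate from $n_m^{-1/(p+1)}$ to $n_m^{-1/p}$.
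\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the clients of a federated system draw their data from different distributions, a single model may serve some of them poorly. The \knnper{} algorithm of \citet{marfoq} lets each client correct the global model with a nearest neighbour search in that model's representation space. Their main result \citep[Thm.~4.1]{marfoq} bounds the risk of this mixture in binary classification.

Much of the work in their proof is delegated to \citet{ssbd}. For the global model, the argument introduces a ghost sample, applies Hoeffding's inequality and a union bound, integrates the resulting tail, and invokes Sauer's lemma. For the local model, it covers the representation space with a grid, estimates the mass of the empty cells, and tunes the mesh. The first bound is then substituted into the second, which produces cross terms.

We simplify each of these three stages.
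\begin{enumerate}
\item The original analysis reserves half of each dataset for the datastore. That half can also serve as the ghost sample. Averaging over exchanges between the two halves bounds the global error in one chain of inequalities.
\item The test point is exchangeable with the stored points. Around each of these points draw a cube whose side is the distance to its nearest neighbour. The cubes are disjoint, and adding their volumes replaces the whole grid argument.
\item The substitution is unnecessary. The global model enters the local bound only through its excess risk, and the trivial bound of $1$ on that risk already gives the theorem with its original constants.
\end{enumerate}
The tools in the first two items are classical, and we credit them in Sec.~\ref{sec:related}. Our contribution is the resulting proof of the theorem and its sharper form. Every step is proved here, including Sauer's bound.

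Sec.~\ref{sec:method} recalls the algorithm and Sec.~\ref{sec:bounds} states the bound. Appendix~\ref{app:proofs} contains the entire proof. Appendix~\ref{app:examples} shows that two conventions we inherit from the original proof cannot be dropped.

\section{Related Work}
\label{sec:related}

We review bounds for interpolated models, and then the sources of the arguments we use for the two components.

\subsection{Model Interpolation}

\citet{mansour} and \citet{deng} analyse mixtures of a global and a local model. The former measure heterogeneity by the label discrepancy, which we also use. The closest work is \citet{marfoq}, which contains the only earlier proof of the \knnper{} bound that we know of. We keep its first step, which separates the two models by convexity, and its use of the discrepancy to pass between distributions.

\subsection{Empirical Risk Minimization}

Exchanging points between two samples goes back to \citet{vc}. Applying the exchange to the output of an algorithm is the viewpoint of \citet{steinke}. The use of an exponential moment in place of a tail bound is standard \citep{massart,devroye}, as is the reduction of a bounded loss to its level sets; see \citet{baraud}, who also allows non-identically distributed samples. Our counting lemma is the bound of \citet{sauer} and \citet{shelah}, and we prove it by the linear algebra argument of \citet{frankl} and \citet{smolensky}.

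\subsection{Nearest Neighbours}

The comparison of the nearest neighbour error with twice the optimal error is due to \citet{cover}. \citet[Ch.~19]{ssbd} give the finite-sample version that \citet{marfoq} adapt. Bounding nearest neighbour distances by disjoint balls and symmetry is a known alternative to grids, and we follow the version in \citet[Ch.~2]{biau}.

\section{\knnper{} Algorithm}
\label{sec:method}

There are $M$ clients. Client $m$ holds a sample $\cS_m$ of $n_m$ points from a distribution $\cD_m$ on $\cX\times\{0,1\}$, and all points are independent. Put
\[
n=\sum_{m=1}^M n_m,\qquad \bar\cD=\sum_{m=1}^M\frac{n_m}{n}\,\cD_m,\qquad \eta_m(x)=\cD_m(y=1\mid x).
\]
We identify a distribution on $\{0,1\}$ with the mass it gives to $1$, so that a hypothesis is a map $h:\cX\to[0,1]$. For a loss $l$, write $\cL_{\cD}(h)=\E_{(x,y)\sim\cD}\,l(h(x),y)$, and write $\cL_{\cS}(h)$ for the average loss on a sample $\cS$. Fix a hypothesis class $\cH$ and let $h_m^*\in\argmin_{h\in\cH}\cL_{\cD_m}(h)$. All maps, including the training rule, are assumed measurable.

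As in the analysis of \citet[App.~A]{marfoq}, each $\cS_m$ is divided into halves $\cS_m'$ and $\cS_m''$ of size $n_m/2$. Let $\cS'$ and $\cS''$ be the pooled first and second halves. The global model is an empirical risk minimizer
\[
\hat h\in\argmin_{h\in\cH}\cL_{\cS'}(h),
\]
computed from $\cS'$ alone. It comes with a representation $\phi_{\hat h}:\cX\to\mathbb{R}^p$.

Client $m$ uses $\cS_m''$ as its datastore. Its local prediction $g_m(x)\in\{0,1\}$ is the label of the stored point whose representation is closest to $\phi_{\hat h}(x)$ in Euclidean distance, with ties going to the smallest index. For a weight $\lambda_m\in(0,1)$, the personalized model is
\[
h_{m,\lambda_m}=\lambda_m\,g_m+(1-\lambda_m)\,\hat h .
\]

\section{Generalization Bounds}
\label{sec:bounds}

The four assumptions are those of \citet{marfoq}, in the present notation.

\begin{assumption}[Bounded representation]
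\label{as:rep}
The map $\phi_{\hat h}$ takes values in $[0,1]^p$.
\end{assumption}

\begin{assumption}[Bounded loss]
\label{as:loss}
The loss takes values in $[0,1]$, and $l(y,y')=\one\{y\ne y'\}$ for $y,y'\in\{0,1\}$.
\end{assumption}

\begin{assumption}[Convex loss]
\label{as:convex}
For each label $y$, the function $l(\cdot,y)$ is convex on $[0,1]$.
\end{assumption}

\begin{assumption}[Smooth labels]
\label{as:lip}
There are $\gamma_1,\gamma_2>0$ such that, for every training set and all $x,x'\in\cX$,
\[
|\eta_m(x)-\eta_m(x')|\le
\Big(\gamma_1+\gamma_2\big(\cL_{\cD_m}(\hat h)-\cL_{\cD_m}(h_m^*)\big)\Big)\,
\|\phi_{\hat h}(x)-\phi_{\hat h}(x')\|_2 .
\]
\end{assumption}

\begin{remark}[The comparator]
\label{rem:comparator}
The original proof takes $h_m^*$ to be the Bayes classifier $\one\{\eta_m>1/2\}$ \citep[proof of Lemma~A.2]{marfoq}. We require only the weaker property
\begin{equation}
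\label{eq:comparator}
l(h_m^*(x),y)\ge (h_m^*(x)-y)^2\qquad\text{for all }x,y.
\end{equation}
By Assumption~\ref{as:loss}, it holds whenever $h_m^*$ is $\{0,1\}$-valued. For the squared and absolute losses it holds for every $h_m^*$.
\end{remark}

\begin{remark}[The dimension]
\label{rem:dimension}
We write $d$ for the VC dimension of the sets $\{(x,t):t<h(x)\}$, $h\in\cH$. This is the usual VC dimension when $\cH$ is $\{0,1\}$-valued. In general it is the pseudo-dimension, as in \citet{mansour}. We take $1\le d\le n$; the original proof takes $n>d+1$.
\end{remark}

The label discrepancy between $\bar\cD$ and $\cD_m$, and the sampling error, are denoted by
\[
\disc_m=\sup_{h\in\cH}\big|\cL_{\bar\cD}(h)-\cL_{\cD_m}(h)\big|,
\qquad
\varepsilon=\sqrt{\frac dn}\,\sqrt{1+\log\frac nd}.
\]

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{as:rep}--\ref{as:lip} and the conventions of Remarks~\ref{rem:comparator} and~\ref{rem:dimension}, for every client $m$ and every $\lambda_m\in(0,1)$,
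\begin{equation}
\label{eq:main}
\E\,\cL_{\cD_m}(h_{m,\lambda_m})\le
(1+\lambda_m)\,\cL_{\cD_m}(h_m^*)
+2(1-\lambda_m)(\disc_m+\varepsilon)
+4\lambda_m(\gamma_1+\gamma_2)\frac{\sqrt p}{n_m^{1/p}} .
\end{equation}
In particular, the bound of \citet[Thm.~4.1]{marfoq},
\begin{align}
\E\,\cL_{\cD_m}(h_{m,\lambda_m})\le{}&
(1+\lambda_m)\,\cL_{\cD_m}(h_m^*)
+c_1(1-\lambda_m)\disc_m
+c_2\lambda_m\frac{\sqrt p}{n_m^{1/(p+1)}}(\disc_m+1)\nonumber\\
&+\Big(c_3(1-\lambda_m)+c_5\lambda_m\frac{\sqrt p}{n_m^{1/(p+1)}}\Big)
\sqrt{\frac dn}\,\sqrt{c_4+\log\frac nd},
\label{eq:original}
\end{align}
holds with $c_1=c_3=2$, $c_2=4(\gamma_1+\gamma_2)$, $c_4=1$ and $c_5=0$.
\end{thm}

Appendix~\ref{app:proofs} gives the proof. The original argument yields $c_1=2$, $c_2=\max\{6\gamma_1,12\gamma_2\}$, $c_3=4$, $c_4\ge1$ and $c_5=24\gamma_2$. None of our constants is larger, since $4(\gamma_1+\gamma_2)=\frac23(6\gamma_1)+\frac13(12\gamma_2)$.

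The cross terms in \eqref{eq:original} express that a better global model improves the local one. They are not needed for the theorem, but our lemmas retain this information: by Remark~\ref{rem:variants}, the factor $\gamma_1+\gamma_2$ in \eqref{eq:main} can be replaced by $\gamma_1+2\gamma_2(\disc_m+\varepsilon)$.

\section{Conclusion}

The generalization bound for \knnper{} follows from two deterministic estimates, a count of loss patterns and a sum of volumes. In each case, exchangeability and Jensen's inequality turn the estimate into a bound on the expected error. Like the original analysis, ours keeps the datastore separate from the training data. Appendix~\ref{app:examples} shows that a guarantee for reusing the training data would need a further assumption on the representation.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
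We bound the two models separately, using Lemmas~\ref{lem:global} and~\ref{lem:local} below.

Apply Lemma~\ref{lem:global} with $h=h_m^*$. Replacing $\bar\cD$ by $\cD_m$ costs at most $\disc_m$ on each side, so
\begin{equation}
\label{eq:global}
\E\,\cL_{\cD_m}(\hat h)\le \cL_{\cD_m}(h_m^*)+2(\disc_m+\varepsilon).
\end{equation}

Next condition on $\cS'$. This fixes $\phi_{\hat h}$ and leaves $\cS_m''$ an i.i.d.\ sample of size $K=n_m/2$. Risks lie in $[0,1]$, so by Assumptions~\ref{as:rep} and~\ref{as:lip}, Lemma~\ref{lem:local} applies with $\Gamma=\gamma_1+\gamma_2$. Take $f=h_m^*$ there. The risk of $g_m$ is its error probability by Assumption~\ref{as:loss}. Using \eqref{eq:comparator} and $K^{-1/p}\le 2n_m^{-1/p}$, we get
\begin{equation}
\label{eq:local}
\E\,\cL_{\cD_m}(g_m)\le 2\cL_{\cD_m}(h_m^*)+4(\gamma_1+\gamma_2)\sqrt p\;n_m^{-1/p}.
\end{equation}

By Assumption~\ref{as:convex}, adding $1-\lambda_m$ times \eqref{eq:global} to $\lambda_m$ times \eqref{eq:local} gives \eqref{eq:main}. Inequality \eqref{eq:original} follows because $n_m^{-1/p}\le n_m^{-1/(p+1)}$ and $\disc_m\ge0$.
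\end{proof}

\subsection{Intermediate Lemmas}

Given points $z_i=(x_i,y_i)$, $1\le i\le n$, and a level $u\in[0,1]$, define the \emph{pattern} $a(h)\in\{0,1\}^n$ of a hypothesis, and the set of all patterns, by
\[
a_i(h)=\one\{l(h(x_i),y_i)>u\},\qquad A=\{a(h):h\in\cH\}.
\]

\begin{lem}[Counting patterns]
\label{lem:count}
Under Assumptions~\ref{as:loss} and~\ref{as:convex}, $|A|\le(en/d)^d$.
\end{lem}

\begin{proof}
The function $l(\cdot,y)$ is convex, nonnegative and zero at the endpoint $y$ of $[0,1]$, so it is monotone. Suppose that some $2^{|I|}$ hypotheses display all patterns on a set $I$ of coordinates. For each $i\in I$, monotonicity gives a number $t_i$ strictly separating their values $h(x_i)$ with $a_i(h)=0$ from those with $a_i(h)=1$. The points $(x_i,t_i)$ are then shattered, so $|I|\le d$.

Hence, if $|I|>d$, some pattern $b\in\{0,1\}^I$ never occurs, which means that
\[
\prod_{i\in I}(a_i+b_i-1)=0\qquad\text{for all }a\in A.
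\]
Expanding the product expresses $\prod_{i\in I}a_i$, as a function on $A$, through monomials of lower degree. The multilinear monomials span $\mathbb{R}^A$, so those of degree at most $d$ already do. Since $d\le n$,
\[
|A|\le\sum_{j=0}^d\binom nj\le\Big(\frac nd\Big)^d\Big(1+\frac dn\Big)^n\le\Big(\frac{en}{d}\Big)^d.\qedhere
\]
\end{proof}

\begin{lem}[Exchanging training and stored points]
\label{lem:global}
Under Assumptions~\ref{as:loss} and~\ref{as:convex}, every fixed $h\in\cH$ satisfies $\E\,\cL_{\bar\cD}(\hat h)\le\cL_{\bar\cD}(h)+2\varepsilon$.
\end{lem}

\begin{proof}
Let $N=n/2$. List $\cS'$ as $z_1,\dots,z_N$ and $\cS''$ as $z_{N+1},\dots,z_{2N}$, with $z_i$ and $z_{N+i}$ from the same client. Independence gives $\E\,\cL_{\cS''}(\hat h)=\E\,\cL_{\bar\cD}(\hat h)$, and minimality gives $\E\,\cL_{\cS'}(\hat h)\le\E\,\cL_{\cS'}(h)=\cL_{\bar\cD}(h)$. Writing $l=\int_0^1\one\{l>u\}\,du$, we obtain
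\[
\E\,\cL_{\bar\cD}(\hat h)-\cL_{\bar\cD}(h)\le\int_0^1\rho(u)\,du,
\qquad
\rho(u)=\frac1N\,\E\sum_{i=1}^N\big(a_{N+i}(\hat h)-a_i(\hat h)\big).
\]
Fix $u$. It suffices to show that the number $\rho=\rho(u)$ is at most $2\varepsilon$.

For $\sigma\in\{\pm1\}^N$, put $G_\sigma(a)=\sum_{i=1}^N\sigma_i(a_{N+i}-a_i)$. Let $\hat h_\sigma$ be the model trained after exchanging $z_i$ with $z_{N+i}$ whenever $\sigma_i=-1$; patterns are still read on the original list. The exchange preserves the law of the data, so $\E\,G_\sigma(a(\hat h_\sigma))=N\rho$ for every $\sigma$. Therefore
\begin{align*}
e^{N\rho^2}
&\le \E\Big[2^{-N}\sum_\sigma e^{\rho\,G_\sigma(a(\hat h_\sigma))}\Big]
\le \E\Big[\sum_{a\in A}2^{-N}\sum_\sigma e^{\rho\,G_\sigma(a)}\Big]\\
&= \E\Big[\sum_{a\in A}\prod_{i=1}^N\cosh\big(\rho\,(a_{N+i}-a_i)\big)\Big]
\le \Big(\frac{en}{d}\Big)^d e^{N\rho^2/2}.
\end{align*}
The first inequality is Jensen's, the second holds because $a(\hat h_\sigma)\in A$, and the last uses Lemma~\ref{lem:count} and $\cosh t\le e^{t^2/2}$. Taking logarithms gives $\rho^2\le(2d/N)\log(en/d)=4\varepsilon^2$.
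\end{proof}

\begin{lem}[Exchanging stored and test points]
\label{lem:local}
Let $K\ge1$, let $(X_i,Y_i)$, $0\le i\le K$, be i.i.d.\ in $\cX\times\{0,1\}$, and put $\eta(x)=\Pr(Y_0=1\mid X_0=x)$. Suppose that $\phi:\cX\to[0,1]^p$ and $\Gamma\ge0$ satisfy $|\eta(x)-\eta(x')|\le\Gamma\|\phi(x)-\phi(x')\|_2$ for all $x,x'$. Put $v_i=\phi(X_i)$, and let $J$ be the first index in $\{1,\dots,K\}$ minimizing $\|v_J-v_0\|_2$. Then, for every $f:\cX\to[0,1]$,
\[
\Pr(Y_J\ne Y_0)\le 2\,\E\big[(f(X_0)-Y_0)^2\big]+2\Gamma\sqrt p\;K^{-1/p}.
\]
\end{lem}

\begin{proof}
Let $R_i=\min_{j\ne i}\|v_i-v_j\|_\infty\le1$ for $0\le i\le K$. The open axis-parallel cubes with centres $v_i$ and sides $R_i$ are disjoint, because $(R_i+R_j)/2\le\|v_i-v_j\|_\infty$ for $i\ne j$. They lie in $[-\frac12,\frac32]^p$, so $\sum_iR_i^p\le2^p$. All the $R_i$ have the same law, and Jensen's inequality gives
\begin{equation}
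\label{eq:volume}
\E R_0\le\big(\E R_0^p\big)^{1/p}\le2K^{-1/p}.
\end{equation}

Given all the inputs, $Y_0$ and $Y_J$ are independent Bernoulli variables with means $s=\eta(X_0)$ and $t=\eta(X_J)$. Also $\|v_J-v_0\|_2\le\sqrt p\,R_0$ by the choice of $J$. So the two labels differ with conditional probability
\[
s+t-2st=2s(1-s)+(1-2s)(t-s)\le2s(1-s)+\Gamma\sqrt p\,R_0.
\]
Here $s(1-s)$ is the conditional variance of $Y_0$, which is at most $\E[(f(X_0)-Y_0)^2\mid X_0]$. Take expectations and use \eqref{eq:volume}.
\end{proof}

\begin{remark}[Variants]
\label{rem:variants}
Conditionally on $\cS'$, Lemma~\ref{lem:local} also applies with $\Gamma$ equal to the full factor in Assumption~\ref{as:lip}. By \eqref{eq:global}, that factor has mean at most $\gamma_1+2\gamma_2(\disc_m+\varepsilon)$, which may therefore replace $\gamma_1+\gamma_2$ in \eqref{eq:main}.

If every client trains on a fraction $\alpha$ of its data instead of a half, use an independent copy of $\cS'$ in place of $\cS''$ in Lemma~\ref{lem:global}. The same proof gives \eqref{eq:main} with $n$ replaced by $2\alpha n$ and $n_m$ by $2(1-\alpha)n_m$, for $d\le2\alpha n$.
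\end{remark}

\section{Additional Examples}
\label{app:examples}

The split of the data and the condition on $h_m^*$ appear in the proof of \citet{marfoq}, but not in the statement of their theorem. The examples below, which play no part in our proof, show that neither can be omitted. Both have $M=p=d=1$ and a constant $\eta_1$, so that $\disc_1=0$ and Assumption~\ref{as:lip} holds. Write $\lambda=\lambda_1$. For any constants independent of $n$, the right side of \eqref{eq:original} then tends to $(1+\lambda)\cL_{\cD_1}(h_1^*)$ as $n\to\infty$.

\paragraph{Role of the comparator.}
Let $\cX$ be a single point with representation $0$, let $\eta_1=1/2$, and let $\cH$ consist of the constants $0$ and $1/2$. The loss $l(q,y)=\max\{0,2|q-y|-1\}$ satisfies Assumptions~\ref{as:loss} and~\ref{as:convex}. The constant $1/2$ has zero loss, so we may take $\hat h=h_1^*=1/2$, which violates \eqref{eq:comparator}. The mixture has loss $\lambda$ when the retrieved label is wrong and loss $0$ otherwise. Its expected risk is $\lambda/2$ for every $n$, while the bound tends to $0$.

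\paragraph{Role of the split.}
Let $\cX=[0,2]$, with inputs uniform on $[0,1]$, $\eta_1=1/4$ and $l(q,y)=|q-y|$. Fix a Borel injection $\theta$ from the finite subsets of $[0,1]$ into $(1,2]$. Let $\cH$ consist of the indicators $h_F=\one_{\{\theta(F)\}}$, and give $h_F$ the representation $\one_F$. Every $h_F$ vanishes on $[0,1]$, so it minimizes the empirical risk and has true risk $1/4$.

Let training return $h_F$, where $F$ is the set of training inputs labelled $0$, and use the same sample as the datastore. Almost surely a test point has representation $0$, and the stored points with representation $0$ are exactly those labelled $1$. With probability tending to one, the local rule therefore predicts $1$. The expected risk of the mixture tends to $\frac34\lambda+\frac14(1-\lambda)=(1+2\lambda)/4$, while the bound tends to $(1+\lambda)/4$.

\end{document}
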